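\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Vmax}{V_{\max}}
\newcommand{\Rmax}{R_{\max}}
\newcommand{\epsF}{\epsilon_{\Fcal}}

\title{A Short Proof of the Batch Value-Function Tournament Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

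\begin{abstract}
\citet{xie2021batch} proved that their algorithm BVFT learns a near-optimal policy from polynomially many exploratory samples, assuming only that the function class approximately contains $Q^\star$. We give a short, elementary proof of this theorem, for the same algorithm, with the same constants in the error bound and a smaller explicit sample size. Under their data assumption, one Bellman update turns an average error into a uniform one, and a uniform bound survives any averaging. The proof therefore needs no aggregated MDP, population projection, or covering argument. Its only outside tool is Hoeffding's inequality. We also show that the same observation gives a different tournament with a $1/\epsilon^2$ rate in place of $1/\epsilon^4$.
\end{abstract}

\section{Introduction}
Why can a tournament recognize $Q^\star$ from batch data, when the Bellman error of a single candidate cannot be estimated? \citet{xie2021batch} showed that their Batch Value-Function Tournament (BVFT) does so, and explained it through state abstraction. Their proof builds an aggregated MDP for each pair of candidates, transfers the data assumption to it, and propagates errors along its dynamics. Two uniform concentration results then connect this MDP to the data. One is a fast-rate bound for least squares, and the other is a two-case comparison of empirical and population norms. Both rest on Bernstein's inequality and a covering argument.

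We prove their main theorem without these steps, using two observations.
\begin{itemize}
\item If $e(f)$ is a suitable \emph{average} error of a candidate $f$, then its Bellman update is within $\gamma e(f)$ of $Q^\star$ \emph{everywhere}. Such a bound survives averaging with arbitrary weights, so we can work directly with the empirical averages that BVFT computes.
\item It then suffices to control the amount by which $|f-Q^\star|$ exceeds a fixed threshold. For each candidate this excess is a single function that does not depend on the data, so a scalar Hoeffding bound handles it.
\end{itemize}
Section~\ref{sec:alg} states the theorem, and Sections~\ref{sec:valid} and~\ref{sec:proof} contain its entire proof. Section~\ref{sec:fast} gives a by-product on which that proof does not depend.

\section{Related Work}
\paragraph{Analyses of BVFT}
The closest work is \citet{xie2021batch}, to whom the algorithm and the theorem are due. We keep two steps of their argument: $Q^\star$ varies little on a cell of the partition, and only comparisons involving the best candidate matter. \citet{zhang2021towards} state a simplified version for exact realizability and infinite data, and adapt BVFT to policy evaluation. The survey of \citet{jiang2025offline} also explains the algorithm through piecewise constant classes. \citet{jia2024offline} analyze finite-horizon policy evaluation in terms of concentrability in the aggregated model, again with a $1/\epsilon^4$ rate. We know of no earlier proof of the finite-sample theorem that avoids the aggregated model.

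\paragraph{Borrowed Ideas}
That bounded transition densities convert average errors into uniform ones goes back to \citet{munos2003error,munos2007performance}, and the stability of averaging under $\ell_\infty$ to \citet{gordon1995stable}. Splitting an error into a threshold and an excess is the device of \citet{rockafellar2000optimization} for conditional value-at-risk. Conditioning on the inputs and treating each cell separately is standard for partitioning estimates \citep{gyorfi2002distribution}. Xie and Jiang mention a cellwise approach in a footnote and set it aside as messier; it becomes easy here because we measure the noise only in the empirical norm. Lemma~\ref{lem:greedy} adapts the argument of \citet{singh1994upper}.

\paragraph{Other Tournaments}
For policy evaluation, \citet{liu2025model} and \citet{laan2026model} test Bellman residuals against the candidates or their differences and avoid discretization. Their guarantees concern different algorithms, and rely on matrix conditioning, coercivity, or estimated importance weights. Our variant in Section~\ref{sec:fast} is of this test-function type. It also draws on Scheff\'e tournaments \citep{devroye2001combinatorial} and on disagreement-based regression \citep{amortila2024mitigating}, which keeps distribution shift from amplifying misspecification by comparing two functions only where they disagree.

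\section{Preliminaries}
\subsection{Markov Decision Processes}
Let $(\Scal,\Acal,P,R,\gamma,d_0)$ be an MDP with finite state and action spaces, rewards in $[0,\Rmax]$, discount $\gamma\in[0,1)$, and initial distribution $d_0$. Put $\Vmax=\Rmax/(1-\gamma)$, and write $x=(s,a)$ for a state-action pair. A policy $\pi$ has value function $V^\pi$ and return $J(\pi)=\EE_{d_0}[V^\pi]$. For $f:\Scal\times\Acal\to\RR$, let $\pi_f$ be a greedy policy, and let
\[
V_f(s)=\max_a f(s,a),\qquad (\Tcal f)(x)=R(x)+\gamma\,\EE_{s'\sim P(\cdot|x)}[V_f(s')].
\]
The optimal $Q$-function satisfies $Q^\star=\Tcal Q^\star$, and the optimal policy $\pi^\star=\pi_{Q^\star}$ has value $V^\star=V_{Q^\star}$.

\subsection{Batch Data}
The dataset $D$ has $n$ i.i.d.\ samples $(x_i,r_i,s_i')$ with $x_i\sim\mu$, $r_i=R(x_i)$, and $s_i'\sim P(\cdot|x_i)$. Collect the initial and next-state distributions in the finite set
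\[
\Pcal=\{d_0\}\cup\{P(\cdot|x):x\in\Scal\times\Acal\}.
\]
In this notation, Assumption~1 of \citet{xie2021batch} reads as follows.

\begin{assumption}\label{asm:con}
The distribution $\mu$ has full support, and there are $C_\Scal,C_\Acal\in[1,\infty)$ with $\mu(a|s)\ge 1/C_\Acal$ and $p(s)\le C_\Scal\,\mu(s)$ for all $s$, $a$, and $p\in\Pcal$. Set $C=C_\Scal C_\Acal$.
\end{assumption}

We use it only through the consequence
\begin{equation}\label{eq:cover}
p(s)\le C\mu(s,a)\qquad\text{for all } s,\ a,\text{ and } p\in\Pcal .
\end{equation}
Write $\|u\|_{2,\mu}^2=\EE_\mu[u^2]$, and $\|v\|_{2,D}^2=\frac1n\sum_i v_i^2$ for $v\in\RR^n$. Where a vector is expected, a function $u$ stands for $(u(x_i))_{i\le n}$. Absolute values and inequalities of vectors are coordinatewise.

\subsection{Value-function Approximation}
The learner has a finite class $\Fcal$ of functions $\Scal\times\Acal\to[0,\Vmax]$. Let $\epsF=\min_{f\in\Fcal}\|f-Q^\star\|_\infty$, and fix a minimizer $f^\star$.

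\section{Algorithm and the Guarantee}\label{sec:alg}
BVFT takes a resolution $\eta\in(0,\Vmax)$, called $\epsilon_{\mathrm{dct}}$ in the original paper.
\begin{enumerate}
\item Round each $f\in\Fcal$ on a fixed regular grid, obtaining a function $\bar f$ with at most $\Vmax/\eta$ values and $\|f-\bar f\|_\infty\le\eta$.
\item For each ordered pair $(f,f')$, partition $\Scal\times\Acal$ into the level sets of $(\bar f,\bar f')$, called \emph{cells}. There are at most
\[
K:=(\Vmax/\eta)^2
\]
cells, and they do not depend on the data.
\item Fit the targets $y_i^f=r_i+\gamma V_f(s_i')$ by least squares, over the $[0,\Vmax]$-valued functions that are constant on cells. Let $\Ecal(f;f')$ be the $\|\cdot\|_{2,D}$-distance from $f$ to the fit.
\item Output $\hat\pi=\pi_{\hat f}$, where $\hat f\in\argmin_{f\in\Fcal}\max_{f'\in\Fcal}\Ecal(f;f')$.
\end{enumerate}
The targets lie in $[0,\Vmax]$, so on every cell that contains data the fit is their mean. Define $\Pi=\Pi_{f,f'}:\RR^n\to\RR^n$ by letting $(\Pi v)_i$ be the mean of $v_j$ over the $j$ for which $x_j$ is in the cell of $x_i$. Then
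\begin{equation}\label{eq:loss}
\Ecal(f;f')=\|f-\Pi y^f\|_{2,D}.
\end{equation}

\begin{theorem}[{\citealp[Theorem 2]{xie2021batch}}]\label{thm:main}
Let Assumption~\ref{asm:con} hold, let $\epsilon,\delta\in(0,1)$, and run BVFT with $\eta=(1-\gamma)^2\epsilon\Vmax/(16\sqrt C)$. If
\begin{equation}\label{eq:n}
n\ \ge\ \frac{K^2}{2}\ln\frac{5K|\Fcal|}{\delta}
\ =\ \tilde O\!\left(\frac{C^2\ln(|\Fcal|/\delta)}{\epsilon^4(1-\gamma)^8}\right),
\end{equation}
then with probability at least $1-\delta$,
\[
J(\pi^\star)-J(\hat\pi)\le\frac{(4+8\sqrt C)\,\epsF}{(1-\gamma)^2}+\epsilon\Vmax .
\]
\end{theorem}

Here $K=256\,C/(\epsilon^2(1-\gamma)^4)$. The original proof uses the larger sample size $82K^2\ln(160\sqrt K|\Fcal|/\delta)$.

\section{Value-function Validation by Cell Averages}\label{sec:valid}
We first determine what one comparison reveals about a candidate. Errors are measured as follows.

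\begin{definition}
$\displaystyle e(f):=\max_{p\in\Pcal}\ \EE_{s\sim p}\Big[\max_a|f(s,a)-Q^\star(s,a)|\Big]$.
\end{definition}

Clearly $e(f)\le\|f-Q^\star\|_\infty$. After one Bellman update, an inequality holds in the other direction.

\begin{lemma}\label{lem:smooth}
For every $f$, $\ \|\Tcal f-Q^\star\|_\infty\le\gamma e(f)$.
\end{lemma}
\begin{proof}
We have $(\Tcal f-Q^\star)(x)=\gamma\,\EE_{P(\cdot|x)}[V_f-V^\star]$, where $P(\cdot|x)\in\Pcal$ and $|V_f(s)-V^\star(s)|\le\max_a|f(s,a)-Q^\star(s,a)|$.
\end{proof}

\subsection{Warm up: No Noise and No Approximation Error}
Suppose that $Q^\star$ is constant on cells, and that $f$ equals a weighted average of $\Tcal f$ on each cell. By Lemma~\ref{lem:smooth}, these averages are within $\gamma e(f)$ of $Q^\star$, whatever the weights are. Hence
\[
e(f)\le\|f-Q^\star\|_\infty\le\gamma e(f),
\]
which forces $f=Q^\star$. The general proof adds error terms to this line.

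\subsection{The General Case}
For $f\in\Fcal$, define a threshold and the excess of the error over it:
\[
b_f:=\gamma e(f)+2\epsF+2\eta,\qquad h_f(x):=\max\{|f(x)-Q^\star(x)|-b_f,\ 0\}.
\]
Neither depends on the data. The next proposition says that the loss detects the excess.

\begin{proposition}\label{prop:valid}
Under Eq.~\eqref{eq:n}, with probability at least $1-\delta$, every pair with $f^\star\in\{f,f'\}$ satisfies
\[
\|h_f\|_{2,\mu}-2\eta\ \le\ \Ecal(f;f')\ \le\ \|f-Q^\star\|_\infty+b_f+\eta .
\]
\end{proposition}

\subsubsection{Concentration Bounds}
We use the inequality of \citet{hoeffding1963probability} in this form. If $m$ independent variables each lie in an interval of length $B$, then their mean exceeds its expectation by more than $B\sqrt{L/(2m)}$ with probability at most $\exp(-L)$, and likewise for falling short.

\begin{lemma}\label{lem:conc}
Under Eq.~\eqref{eq:n}, with probability at least $1-\delta$, every pair with $f^\star\in\{f,f'\}$ satisfies
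\[
\text{\rm(a)}\quad\|h_f\|_{2,\mu}\le\|h_f\|_{2,D}+\eta,
\qquad\qquad
\text{\rm(b)}\quad\|\Pi(y^f-\Tcal f)\|_{2,D}\le\eta .
\]
\end{lemma}
\begin{proof}
Take $L=2n/K^2$, so that $\exp(-L)\le\delta/(5K|\Fcal|)$. Recall that $\Vmax^2/K=\eta^2$.

(a) The variables $h_f(x_i)^2$ are i.i.d.\ in $[0,\Vmax^2]$. Except with probability $\exp(-L)$,
\[
\|h_f\|_{2,\mu}^2\le\|h_f\|_{2,D}^2+\Vmax^2\sqrt{L/(2n)}=\|h_f\|_{2,D}^2+\eta^2 .
\]

(b) Condition on $x_1,\dots,x_n$. This fixes which samples lie in which cell, and the $y_i^f\in[0,\Vmax]$ are independent with means $(\Tcal f)(x_i)$. Except with probability $2\exp(-L)$, a cell with $m\ge1$ samples contributes to $\|\Pi(y^f-\Tcal f)\|_{2,D}^2$ at most
\[
\frac mn\cdot\frac{\Vmax^2L}{2m}=\frac{\eta^2}{K}.
\]
Summing over at most $K$ cells gives (b).

There are $|\Fcal|$ functions in (a) and at most $2|\Fcal|$ pairs in (b). The total failure probability is therefore at most $(1+4K)|\Fcal|\exp(-L)\le\delta$.
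\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:valid}}
\begin{proof}
Work on the event of Lemma~\ref{lem:conc}. Since $f^\star\in\{f,f'\}$, the rounding of $f^\star$ is constant on cells. It is within $\epsF+\eta$ of $Q^\star$, so $Q^\star$ varies by at most $2\epsF+2\eta$ on each cell. As $\Pi$ takes averages within cells, Lemma~\ref{lem:smooth} gives
\[
|\Pi\Tcal f-Q^\star|\le|\Pi(\Tcal f-Q^\star)|+|\Pi Q^\star-Q^\star|\le b_f .
\]
By the triangle inequality, at every data point
\[
h_f\ \le\ |f-\Pi\Tcal f|\ \le\ \|f-Q^\star\|_\infty+b_f .
\]
Take $\|\cdot\|_{2,D}$ throughout. The left side is at least $\|h_f\|_{2,\mu}-\eta$ by Lemma~\ref{lem:conc}(a). The middle is within $\eta$ of $\Ecal(f;f')$ by Eq.~\eqref{eq:loss} and Lemma~\ref{lem:conc}(b).
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
The following lemma reduces the theorem to a bound on $e(\hat f)$.

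\begin{lemma}\label{lem:greedy}
For every $f$, $\ J(\pi^\star)-J(\pi_f)\le 2e(f)/(1-\gamma)$.
\end{lemma}
\begin{proof}
Let $\pi=\pi_f$ and $G=\max_{p\in\Pcal}\EE_p[V^\star-V^\pi]$. Since $\pi$ is greedy for $f$,
\begin{align*}
V^\star(s)-V^\pi(s)
&=\max_aQ^\star(s,a)-Q^\star(s,\pi(s))+\gamma\,\EE_{P(\cdot|s,\pi(s))}[V^\star-V^\pi]\\
&\le 2\max_a|f(s,a)-Q^\star(s,a)|+\gamma G .
\end{align*}
Averaging over $s\sim p$ and maximizing over $p\in\Pcal$ gives $G\le2e(f)+\gamma G$. Finally, $J(\pi^\star)-J(\pi)\le G$ because $d_0\in\Pcal$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Work on the event of Proposition~\ref{prop:valid}, and write $h=h_{\hat f}$. The lower bound of the proposition, the choice of $\hat f$, and the upper bound give, in turn,
\[
\|h\|_{2,\mu}-2\eta\ \le\ \Ecal(\hat f;f^\star)\ \le\ \max_{f'\in\Fcal}\Ecal(f^\star;f')\ \le\ \epsF+b_{f^\star}+\eta .
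\]
Since $e(f^\star)\le\epsF$, we have $b_{f^\star}\le3\epsF+2\eta$, and so $\|h\|_{2,\mu}\le4\epsF+5\eta$.

For each $p\in\Pcal$, Jensen's inequality and Eq.~\eqref{eq:cover} give
\[
\Big(\EE_{s\sim p}\big[\max_a h(s,a)\big]\Big)^2\le\sum_{s,a}p(s)\,h(s,a)^2\le C\|h\|_{2,\mu}^2 .
\]
Because $|\hat f-Q^\star|\le b_{\hat f}+h$ everywhere, it follows that
\[
e(\hat f)\ \le\ b_{\hat f}+\sqrt C\,\|h\|_{2,\mu}\ \le\ \gamma e(\hat f)+2\epsF+2\eta+\sqrt C\,(4\epsF+5\eta).
\]
Solving for $e(\hat f)$ and applying Lemma~\ref{lem:greedy},
\[
J(\pi^\star)-J(\hat\pi)\le\frac{(4+8\sqrt C)\,\epsF+(4+10\sqrt C)\,\eta}{(1-\gamma)^2}.
\]
As $C\ge1$, we have $(4+10\sqrt C)\eta\le16\sqrt C\eta=(1-\gamma)^2\epsilon\Vmax$, which proves the theorem.
\end{proof}

\section{Discussions and Conclusions}
\subsection{Application to a Tournament without Cells}\label{sec:fast}
By Lemma~\ref{lem:smooth}, the residual $f-\Tcal f$ is uniformly within $\gamma e(f)$ of the error $f-Q^\star$. This suggests testing the residual only where two candidates differ most. Let $m=\lfloor n/(2C)\rfloor$. For a pair $(f,f')$, let $I$ be the $m$ indices with the largest $|f(x_i)-f'(x_i)|$, breaking ties by index. Let $\sigma_i$ be the sign of $f(x_i)-f'(x_i)$, and set
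\[
\Ecal'(f;f')=\frac1m\sum_{i\in I}\sigma_i\big(f(x_i)-y_i^f\big),
\qquad
\tilde f\in\argmin_{f\in\Fcal}\max_{f'\in\Fcal}\Ecal'(f;f').
\]
Like the choice of $\eta$ in Theorem~\ref{thm:main}, the choice of $m$ uses $C$.

\begin{proposition}\label{prop:fast}
Let Assumption~\ref{asm:con} hold and let $\epsilon,\delta\in(0,1)$. If $m\ge 18\ln(4|\Fcal|/\delta)/(\epsilon^2(1-\gamma)^4)$, then with probability at least $1-\delta$,
\[
J(\pi^\star)-J(\pi_{\tilde f})\le\frac{8\epsF}{(1-\gamma)^2}+\epsilon\Vmax .
\]
\end{proposition}

Thus $O\big(C\ln(4|\Fcal|/\delta)/(\epsilon^2(1-\gamma)^4)\big)$ samples suffice for this variant, and $\epsF$ is no longer multiplied by $\sqrt C$. We are not aware of an earlier $1/\epsilon^2$ guarantee under Assumption~\ref{asm:con} and realizability alone. The proof is in Appendix~\ref{app:fast}.

\subsection{On What the Longer Proof Provides}
The original analysis has two features that ours lacks, and Theorem~\ref{thm:main} needs neither. First, for a fixed partition it compares empirical and population norms at rate $n^{-1/2}$, while Lemma~\ref{lem:conc}(a) gives only $n^{-1/4}$. This costs nothing, because part (b) already asks for the same sample size. Second, its route through the aggregated model adapts to coverage conditions stated in that model \citep{jia2024offline}. Our argument needs $\mu$ to cover every next-state distribution, which is what Assumption~\ref{asm:con} provides.

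\subsection{Conclusions}
The guarantee of BVFT follows from a one-line property of the Bellman update and two applications of Hoeffding's inequality. We leave two questions.
\begin{itemize}
\item Can the factor $(1-\gamma)^{-4}$ in Proposition~\ref{prop:fast} be reduced?
\item Is a $1/\epsilon^2$ rate attainable under concentrability in the aggregated model alone?
\end{itemize}

\appendix
\section{Proof of Proposition~\ref{prop:fast}}\label{app:fast}
Let $L=\ln(4|\Fcal|/\delta)$ and $\zeta=\Vmax\sqrt{L/(2m)}$. The hypothesis gives $m\ge4L$ and $6\zeta\le(1-\gamma)^2\epsilon\Vmax$.

\paragraph{The selected samples witness the error}
Fix $f$, and let $p\in\Pcal$ attain the maximum in $e(f)$. Let $\nu$ be the law of $(s,a)$ when $s\sim p$ and $a$ maximizes $|f(s,\cdot)-Q^\star(s,\cdot)|$. Then $\EE_\nu|f-f^\star|\ge e(f)-\epsF$, and $\nu\le C\mu$ by Eq.~\eqref{eq:cover}.

For the analysis only, apply rejection sampling: mark each index $i$ independently with probability $\nu(x_i)/(C\mu(x_i))$. The number $N$ of marks is binomial with mean $n/C\ge2m$. The Chernoff bound $\Pr[N\le\EE N/2]\le\exp(-\EE N/8)$ shows that $N\ge m$ except with probability $\exp(-L)$. Given the set of marked indices, the marked $x_i$ are i.i.d.\ from $\nu$, and we apply Hoeffding's inequality to $|f-f^\star|$ on the first $m$ of them. The set $I$ of the pair $(f,f^\star)$ has the largest mean of $|f-f^\star|$ among all sets of $m$ indices. Hence, except with probability $2\exp(-L)$,
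\begin{equation}\label{eq:top}
\frac1m\sum_{i\in I}|f(x_i)-f^\star(x_i)|\ge e(f)-\epsF-\zeta .
\end{equation}

\paragraph{The tournament}
Lemma~\ref{lem:smooth} gives $\|\Tcal f-f^\star\|_\infty\le\gamma e(f)+\epsF$ for every $f$. Given $x_1,\dots,x_n$, the sets $I$ and the signs are fixed, and the $y_i^f$ are independent with means $(\Tcal f)(x_i)$. By Hoeffding's inequality, for fixed $f$ and $f'$, each of the bounds
\[
\Ecal'(f;f^\star)\ge\frac1m\sum_{i\in I}|f(x_i)-f^\star(x_i)|-\gamma e(f)-\epsF-\zeta,
\qquad
\Ecal'(f^\star;f')\le2\epsF+\zeta
\]
fails with probability at most $\exp(-L)$. So these bounds and Eq.~\eqref{eq:top} hold for all $f$ and $f'$ with probability at least $1-4|\Fcal|\exp(-L)=1-\delta$. On that event,
\[
(1-\gamma)e(\tilde f)-2\epsF-2\zeta\ \le\ \Ecal'(\tilde f;f^\star)\ \le\ \max_{f'\in\Fcal}\Ecal'(f^\star;f')\ \le\ 2\epsF+\zeta .
\]
Lemma~\ref{lem:greedy} now gives $J(\pi^\star)-J(\pi_{\tilde f})\le(8\epsF+6\zeta)/(1-\gamma)^2$, and the bound on $6\zeta$ finishes the proof. \qed

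\end{document}
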